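# A Short Proof of the Low-Rank Tensor Bound for Analytically Parametrized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A(\alpha)$ and $b(\alpha)$ be real on $[-1,1]^p$ and analytic on a product of Bernstein ellipses on which $A(\alpha)$ is invertible. Kressner and Tobler proved that the solutions of $A(\alpha)x(\alpha)=b(\alpha)$ on a tensor grid can be approximated by a tensor of rank at most $k$ with entrywise error $O(k^{-s})$, for every $s\ge 0$ and with an explicit constant. We give a short, self-contained proof under the same assumptions and with a smaller constant. Multiplying two geometric series in Cauchy's formula writes the solution tensor as a sum of rank-one tensors, of which we keep the $k$ largest. The proof uses no orthogonality, no convergence theorem for Fourier or Legendre series, and no estimate for Legendre functions.

## 1 Introduction

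Let $x(\alpha)$ denote the solution of the linear system

$$A(\alpha)x(\alpha)=b(\alpha),\qquad A:[-1,1]^p\to\mathbb R^{n\times n},\quad b:[-1,1]^p\to\mathbb R^n, \tag{1}$$

with parameters $\alpha=(\alpha^{(1)},\dots,\alpha^{(p)})$. If the $\mu$th parameter takes $m_\mu$ sample values, the solutions form a tensor $\mathcal X\in\mathbb R^{n\times m_1\times\cdots\times m_p}$. This tensor is usually far too large to store, and low-rank solvers depend on its being close to a short sum of rank-one tensors.

The main theorem of Kressner and Tobler [6, Theorem 3.6] establishes this property for analytic data. Let $\mathcal E_\rho\subset\mathbb C$ be the interior of the ellipse with foci $\pm1$ whose half axes add up to $\rho>1$. Assume that $A$ and $b$ extend analytically to the $p$-fold product $\mathcal E_{\rho_0}^p$, and that $A$ is invertible there. For $1<\rho<\rho_0$ put

$$\Gamma=(\partial\mathcal E_\rho)^p,\qquad M=\max_{1\le l\le n}\int_\Gamma |x_l(z)|\,|\mathrm dz_1|\cdots|\mathrm dz_p|. \tag{2}$$

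The theorem provides, for every $k\ge1$, a tensor $\mathcal X^{(k)}$ of rank at most $k$ such that

$$\|\mathcal X-\mathcal X^{(k)}\|_\infty\le C_{\rm KT}\,k^{-s},\qquad C_{\rm KT}=M\Big(\frac{1/2}{\rho-1}\Big)^p\Big(\sum_{r=0}^\infty(2r+1)^q\rho^{-rq}\Big)^{p/q}, \tag{3}$$

for all $0<q\le1$ and $s=1/q-1$. The purpose of this note is to derive (3) directly from Cauchy's integral formula.

**Existing approaches** The proofs of such bounds that we know start from an orthogonal series. Its convergence is one fact to be established, and the decay of its coefficients is another.

The proof in [6] uses the Legendre series. Cauchy's formula is substituted into the integrals defining the coefficients, and the inner integrals are identified as Legendre functions of the second kind. These are bounded by an estimate taken from [2]. The series is then truncated by Stechkin's lemma, see [4].

The shortest route we know in the literature uses Chebyshev polynomials of the first kind. It requires the convergence of the multivariate Chebyshev series and Bernstein's coefficient bound in several variables, see [3] and [1, Theorem 3.2]. That bound is obtained by transplanting the coefficient integrals to circles and shifting the contours. Sutti and Vanzan [7, Theorem 3.2] recently combined it with Stechkin's lemma to bound the singular values of solution matrices. The resulting constant involves a supremum norm of $x$. To reach the $L^1$ norm in (3), one must also transform back to $\Gamma$ and bound the Jacobian from below.

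Closest to this note is the work of Wang and Zhang [9]. Their Corollary 3.4, on Chebyshev polynomials of the second kind, contains the coefficient bound used below, with $M$ replaced by a maximum times the measure of $\Gamma$. They obtain it from orthogonality and a formula for the weighted Cauchy transform of the polynomials, and refer to other work for the convergence of the series.

We expand the Cauchy kernel instead of the solution. One identity then gives the series, its convergence and the size of its terms, already in the norm (2). The ingredients are classical. Expanding the kernel is the method of Faber [5], and the identity is the generating function of the Chebyshev polynomials of the second kind [8, Section 4.7]. The final truncation is Stechkin's argument. Webb [10] also derives low-rank approximations from the Cauchy kernel, in the matrix case. Our contribution is only the observation that this combination proves (3), constant included, without the intermediate steps listed above.

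**Outline** Section 2 contains the kernel identity and illustrates it for one parameter. Section 3 treats any number of parameters. The complete proof of (3) consists of Lemma 2.1 and Theorem 3.1.

## 2 One parameter

### 2.1 Expansion of the Cauchy kernel

The map $w\mapsto z=(w+w^{-1})/2$ takes the circle $|w|=\rho$ bijectively onto $\partial\mathcal E_\rho$. We write $w(z)$ for its inverse. For $\alpha=\cos\theta\in[-1,1]$ and $r\ge0$, define

$$U_r(\alpha)=e^{ir\theta}+e^{i(r-2)\theta}+\dots+e^{-ir\theta}.$$

This is the Chebyshev polynomial of the second kind. We only need that the sum is real and that $|U_r(\alpha)|\le r+1$.

**Lemma 2.1.** *Let $\alpha\in[-1,1]$ and $z=(w+w^{-1})/2$ with $|w|>1$. Then*

$$\frac1{z-\alpha}=2\sum_{r=0}^\infty U_r(\alpha)\,w^{-r-1}. \tag{4}$$

*Proof.* We have $z-\alpha=\frac w2\,(1-e^{i\theta}/w)(1-e^{-i\theta}/w)$. Expand the reciprocals of the last two factors as geometric series and multiply them. The coefficient of $w^{-r}$ in the product is $U_r(\alpha)$. □

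### 2.2 Singular value decay

The lemma also gives the one-parameter estimate of [6]. This subsection is not needed later.

**Corollary 2.2.** *Let $p=1$, and let $A,b$ in (1) extend analytically to $\mathcal E_{\rho_0}$, with $A$ invertible there. For $\alpha_1,\dots,\alpha_m\in[-1,1]$ and $1<\rho<\rho_0$, the singular values of $X=[x(\alpha_1),\dots,x(\alpha_m)]$ satisfy*

$$\sigma_k(X)\le\frac{2\sqrt m\,K}{1-\rho^{-1}}\,\rho^{-(k-1)},\qquad K=\max_{z\in\partial\mathcal E_\rho}\|A(z)^{-1}b(z)\|_2 .$$

*Proof.* Since $\mathrm dz=\frac12(1-w^{-2})\,\mathrm dw$, identity (4) gives

$$\frac{\mathrm dz}{z-\cos\theta}=\Big(1+2\sum_{r\ge1}w^{-r}\cos r\theta\Big)\frac{\mathrm dw}{w}.$$

Cauchy's formula for the analytic function $x=A^{-1}b$ therefore reads $x(\cos\theta)=c_0+2\sum_{r\ge1}c_r\cos r\theta$, with $\|c_r\|_2\le K\rho^{-r}$. The $r$th term contributes to $X$ a matrix of rank at most one and spectral norm at most $2\sqrt m\,K\rho^{-r}$. Finally, $\sigma_k(X)$ is at most the sum of these norms over $r\ge k-1$. □

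Theorem 2.4 of the report [6] is printed with $\rho^{-k}$ in place of $\rho^{-(k-1)}$. That form fails for $A=I$, constant $b\neq0$, $k=1$ and $\rho>3$. The misprint does not affect (3).

## 3 Multiple parameters

Choose arbitrary samples $\alpha^{(\mu)}_1,\dots,\alpha^{(\mu)}_{m_\mu}\in[-1,1]$ for $\mu=1,\dots,p$, and define the solution tensor by

$$\mathcal X_{i_0,i_1,\dots,i_p}=x_{i_0}\big(\alpha^{(1)}_{i_1},\dots,\alpha^{(p)}_{i_p}\big). \tag{5}$$

A tensor has *rank at most $k$* if it is a sum of $k$ outer products of real vectors. The norm $\|\cdot\|_\infty$ is the largest modulus of an entry.

### 3.1 Low-rank approximation of the solution tensor

**Theorem 3.1.** *Let $A,b$ in (1) extend analytically to $\mathcal E_{\rho_0}^p$, with $A$ invertible at every point of $\mathcal E_{\rho_0}^p$. Let $1<\rho<\rho_0$, and let $M$ and $\mathcal X$ be given by (2) and (5). For every integer $k\ge1$ there is a tensor $\mathcal X^{(k)}$ of rank at most $k$ such that, for all $0<q\le1$ and $s=1/q-1$,*

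$$\|\mathcal X-\mathcal X^{(k)}\|_\infty\le C\,k^{-s},\qquad C=\frac{M}{(\pi\rho)^p}\Big(\sum_{r=0}^\infty(r+1)^q\rho^{-rq}\Big)^{p/q}.$$

*Moreover, $C\le(2/\pi)^p\,C_{\rm KT}$, so that (3) holds.*

*Proof.* By Cramer's rule, $x=A^{-1}b$ is analytic on $\mathcal E_{\rho_0}^p$. Cauchy's formula in each variable gives

$$x(\alpha)=\frac1{(2\pi i)^p}\int_\Gamma\frac{x(z)\,\mathrm dz_1\cdots\mathrm dz_p}{(z_1-\alpha^{(1)})\cdots(z_p-\alpha^{(p)})},\qquad\alpha\in[-1,1]^p.$$

Insert (4) for each of the $p$ factors. On $\Gamma$ each series is dominated by $2\sum_r(r+1)\rho^{-r-1}<\infty$, so we may multiply out and integrate term by term. Since $x(\alpha)$ and the $U_r$ are real, we may also take real parts. With $\mathfrak J=(j_1,\dots,j_p)\in\mathbb N_0^p$, this yields

$$x(\alpha)=\sum_{\mathfrak J}v_{\mathfrak J}\prod_{\mu=1}^pU_{j_\mu}(\alpha^{(\mu)}),\qquad v_{\mathfrak J}=\operatorname{Re}\bigg(\frac1{(\pi i)^p}\int_\Gamma x(z)\prod_{\mu=1}^p\frac{\mathrm dz_\mu}{w(z_\mu)^{j_\mu+1}}\bigg). \tag{6}$$

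Evaluated on the grid, each term of (6) is a tensor of rank at most one. Let $\gamma_{\mathfrak J}$ be its norm $\|\cdot\|_\infty$. From $|w(z_\mu)|=\rho$ and $|U_r|\le r+1$ we get

$$\gamma_{\mathfrak J}\le\frac M{(\pi\rho)^p}\prod_{\mu=1}^p(j_\mu+1)\rho^{-j_\mu},\qquad\text{hence}\qquad\sum_{\mathfrak J}\gamma_{\mathfrak J}^q\le C^q .$$

Let $\mathcal X^{(k)}$ be the sum of the $k$ terms of largest norm, a choice that does not involve $q$. Every omitted term satisfies $k\gamma_{\mathfrak J}^q\le C^q$. Therefore

$$\|\mathcal X-\mathcal X^{(k)}\|_\infty\le\sum_{\mathfrak J\text{ omitted}}\gamma_{\mathfrak J}^{1-q}\,\gamma_{\mathfrak J}^q\le\big(Ck^{-1/q}\big)^{1-q}\,C^q=Ck^{-s}.$$

The comparison with $C_{\rm KT}$ follows from $r+1\le2r+1$ and $\frac1{\pi\rho}\le\frac2\pi\cdot\frac{1/2}{\rho-1}$. □

### 3.2 Remarks on the bound

**Remark 3.2.** The function $w(z)$ is analytic outside $[-1,1]$. By Cauchy's theorem, the vectors $v_{\mathfrak J}$ in (6) therefore do not depend on $\rho$. Thus one tensor $\mathcal X^{(k)}$ satisfies the bound for all $\rho\in(1,\rho_0)$ and all $q\in(0,1]$ at once.

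**Remark 3.3.** In [6] the norm in (2) is written $L^1(\mathcal E_\rho^\times)$. The proof of Lemma 3.2 there shows that the integral over $\Gamma$ is meant.

With area measure, (3) would be false. To see this, take $p=q=k=1$, $\rho=1+\varepsilon$, $A=I_2$, the samples $1,-1$, and

$$b(z)=\big(f(z),f(-z)\big)^T,\qquad f(z)=\varepsilon^6(1+\varepsilon^2-z)^{-3}.$$

The pole of $f$ has distance at least $\varepsilon^2/2$ from $\mathcal E_\rho$, so the area integral of $|f|$ is at most $4\pi\varepsilon^4$. The bound (3) would then be $O(\varepsilon)$ as $\varepsilon\to0$. But $\mathcal X$ tends to $I_2$, which has positive distance from the matrices of rank at most one.

The question of how to choose $q$ for a given $k$ is raised in [6, Remark 3.5]. Rates of the form $\exp(-ck^{1/p})$ are now well known [1, Chapter 3]. An explicit choice of $q$ recovers one.

**Corollary 3.4.** *Under the assumptions of Theorem 3.1, if $k^{1/p}\ge e\,(1+1/\ln\rho)$, then*

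$$\|\mathcal X-\mathcal X^{(k)}\|_\infty\le\frac{M}{(\pi e)^p}\,k^2\,\rho^{-(p/e)\,k^{1/p}} .$$

*Proof.* Choose $1/q=(k^{1/p}/e-1)\ln\rho$, which is at least $1$, and put $t=\rho^{-q}$. Then

$$(1-t)^{-1}\le1+\frac1{q\ln\rho}=\frac{k^{1/p}}e.$$

Jensen's inequality for the weights $(1-t)t^r$ gives $\sum_r(r+1)^qt^r\le(1-t)^{-1-q}$. Hence

$$Ck^{-s}\le\frac{M}{(\pi\rho)^p}\,(ke^{-p})^{1+1/q}\,k^{1-1/q}=\frac{M}{(\pi e\rho)^p}\,k^2e^{-p/q}.$$

Substituting the value of $1/q$ gives the claim. □

## 4 Conclusions

For linear systems that are analytic and invertible on a product of Bernstein ellipses, the approximation theorem of Kressner and Tobler follows from Cauchy's formula, a product of two geometric series, and keeping the $k$ largest terms. The constant improves by a factor of at least $(\pi/2)^p$.

The linear system enters only through the analyticity of $x$. The same proof therefore applies to any function $x:[-1,1]^p\to\mathbb R^n$ that extends analytically to $\mathcal E_{\rho_0}^p$. Like the original result, it controls the tensor (CP) rank, and it gives no sharper information on hierarchical Tucker ranks.
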